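# On the safety of optimal contact trusses during loading

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the minimum weight design of a linearly elastic truss in frictionless contact with $r$ rigid obstacles. There is one load, the initial gaps are non-negative, and all bars have the same stress bound in tension and compression. The usual model checks the stresses under the full load only. We ask whether its optimal designs survive when the load is raised proportionally from zero.

They need not. For $r\ge2$ and $\theta\ge1$, the largest possible fraction of the material of an optimal truss that is at some stage stressed to $\theta$ times the bound is of order $\min\{1,(\ln r/\theta)^2\}$. On the other hand, whenever the load can be carried, there is a design that is safe throughout the loading and whose weight is the value of an explicit linear program. This bound is attained in a three-bar example. It implies that obstacles never force a heavier safe truss than is needed in their absence.

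KEY WORDS: topology optimization; unilateral contact; stress constraints; proportional loading; maximal inequality; MPEC

## 1. INTRODUCTION

A structure designed for a load $f$ does not begin its life under that load. In the simplest scenario it passes slowly through the loads $tf$, $0\le t\le1$. Without obstacles the stresses are proportional to $t$, and it suffices to check them at $t=1$. When obstacles lie at a positive distance, contacts close and open on the way, and the forces are redistributed.

The weight minimization problem of Evgrafov and Patriksson [1] combines stress constraints with obstacles and gaps, and constrains the stresses at $t=1$. Can its optimal designs actually be loaded? If they cannot, how badly are they overstressed, and what does it cost to avoid this?

We answer these questions for one load case, non-negative gaps and equal stress bounds. Two obstacles suffice to overstress a bar of the unique optimal design by an arbitrary factor. In the mean square over the material, however, the overshoot with $r$ obstacles is at most $3+\log_2r$ (Theorem 3.4), and optimal designs attain this order (Theorem 4.3). In normalized units, the extra weight needed for safety is at most the sum of the final contact forces times their gaps, and equality can occur (Theorem 5.2 and Corollary 5.3).

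### 1.1. Equilibrium along the loading path

We use the small-displacement model of Reference [1]. The ground structure has $m$ bars, which may cross or overlap, and $n$ degrees of freedom. A *design* $x\in\mathbb R^m_+$ lists the bar volumes. Its weight is $w(x)=\sum_ix_i$, and $\mathcal I(x)=\{i\mid x_i>0\}$ is its set of present bars.

A displacement $u\in\mathbb R^n$ produces the strain $B_iu$ in bar $i$, and $B$ is the matrix with rows $B_i$. Each of the $r\ge1$ *obstacles* is one of the inequalities $Cu\le g$, where $CC^{\mathsf T}=I$. Two assumptions are in force throughout:

- the unloaded structure does not penetrate the obstacles, that is, $g\ge0$;
- all bars have the same Young modulus $E$ and the same stress bounds $\pm\bar\sigma$, with $\bar\sigma>0$.

Dividing forces by $\bar\sigma$, and multiplying displacements and gaps by $E/\bar\sigma$, we may take $E=\bar\sigma=1$.

Let $s_i$ be the stress in bar $i$ times its volume, and let $\lambda$ be the vector of contact forces. Equilibrium under the load $tf$ means that

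$$
B^{\mathsf T}s+C^{\mathsf T}\lambda=tf,\qquad s_i=x_iB_iu\ \text{ for all }i,\qquad 0\le\lambda\perp g-Cu\ge0. \tag{1}
$$

These are the optimality conditions for minimizing $\frac12\sum_ix_i(B_iu)^2-tf^{\mathsf T}u$ subject to $Cu\le g$.

A pair $(s,\lambda)$ is *statically admissible* if $B^{\mathsf T}s+C^{\mathsf T}\lambda=f$ and $\lambda\ge0$. A design $x$ *carries the load* if some such pair has $s_i=0$ outside $\mathcal I(x)$. For every $t\ge0$ the potential energy is then bounded below on the non-empty polyhedron $\{Cu\le g\}$. Hence (1) is solvable, by the Frank–Wolfe theorem [2].

The stresses $\sigma_i(t)=B_iu$, $i\in\mathcal I(x)$, are unique, because the quadratic part of the energy is strictly convex in them. They are continuous in $t$ (Proposition 3.1), and therefore so is $\lambda=C(tf-B^{\mathsf T}s)$. We define the *peak stresses*

$$
\hat\sigma_i:=\max_{0\le t\le1}|\sigma_i(t)|,\qquad i\in\mathcal I(x).
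$$

For vectors indexed by $\mathcal I(x)$ we write $\langle v,z\rangle_x=\sum_ix_iv_iz_i$, and denote the corresponding norm by $\|\cdot\|_x$.

### 1.2. Weight minimization and safe designs

With the state variables eliminated, the problem of Reference [1] reads

$$
(\mathcal W)\qquad \min_{x\ge0}\ w(x)\quad\text{s.t.}\quad x\text{ carries the load},\quad|\sigma_i(1)|\le1,\ \ i\in\mathcal I(x).
$$

We call a design *safe* if it carries the load and $\hat\sigma_i\le1$ for all $i\in\mathcal I(x)$. If $g=0$, the system (1) is positively homogeneous in $(t,s,\lambda,u)$, and every feasible design is safe.

### 1.3. Overshoot

Consider a plane truss with two movable nodes. The node $T=(0,0)$ slides on a vertical guide and has the displacement $\tau$. The node $A=(0,1)$ is free and has the displacement $(u_1,u_2)$. Bar 0 joins $T$ to a support at $(0,-2)$, bar 1 joins $T$ to $A$, and bar 2 joins $A$ to a support at $(-1,1)$. The strains are

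$$
e_0=\tau/2,\qquad e_1=u_2-\tau,\qquad e_2=u_1.
$$

The obstacles are $\tau\le2$ and $(u_1+u_2)/\sqrt2\le0$. The latter condition says that $\tau+e_1+e_2\le0$. The load is $M+1$ at $T$ and $(-2,-1)$ at $A$, where $M>0$. Writing the two contact forces as $\lambda_T$ and $\sqrt2\mu$, we obtain

$$
s_1=-(t+\mu),\qquad s_2=-(2t+\mu),\qquad s_0/2+\mu+\lambda_T=tM.
$$

Every feasible design therefore satisfies $x\ge x^*:=(0,1,2)$. The design $x^*$ is itself feasible, with $\tau=2$, $e_1=e_2=-1$, $\mu=0$ and $\lambda_T=M$. It is thus the unique optimum. Its weight is 3, and its contact forces $\lambda^*$ satisfy $g^{\mathsf T}\lambda^*=2M$.

At $t=4/(4+3M)$ the same design is in equilibrium with $\tau=2$, $\mu=tM$ and $\lambda_T=0$. Then

$$
|\sigma_1(t)|=\frac{4+4M}{4+3M}>1,
$$

so $x^*$ is not safe.

Now let $x$ be any safe design, and suppose that $\lambda_T>0$ at $t=1$. For all $t$ near 1 we then have $\tau=2$, which forces $e_1=e_2=-1$. This gives $x_2-x_1=t$ on an interval, which is impossible. Hence $\lambda_T=0$ at $t=1$, and

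$$
w(x)\ge|s_0|+|s_1|+|s_2|\ge2(M-\mu)+3+2\mu=w(x^*)+g^{\mathsf T}\lambda^*. \tag{2}
$$

Since $M$ is arbitrary, safety may multiply the optimal weight by any factor.

## 2. PREVIOUS RESULTS

### 2.1. Optimal design and parametric complementarity

Without obstacles, $(\mathcal W)$ reduces to a linear program [3]. Stiffness optimization with unilateral contact was developed by Klarbring *et al.* [4] and Kočvara *et al.* [5]. Patriksson and Petersson [6] proved existence and approximation results for stress constrained trusses in contact, and Reference [1] approximates $(\mathcal W)$ by relaxing the equilibrium constraint. Intermediate loads can be entered in these models as further load cases, but we know of no estimate of what is lost by omitting them.

It has long been known that the response to a proportional load need not be monotone. Maier [7] asked when the solution of a parametric linear complementarity problem is monotone in the parameter. Cottle [8] proved that, for a P-matrix, monotonicity for all non-negative initial vectors and all directions characterizes Minkowski matrices. Megiddo [9] treated a wider class of matrices. These results decide whether monotonicity holds. Our concern is how large its failure can be, and what this implies for optimal design.

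### 2.2. Borrowed techniques

The equilibria (1) form a Tikhonov regularization path for the maximization of $f^{\mathsf T}u$. Increment estimates such as Proposition 3.1 are known for these paths; see, e.g., Reference [10, Lemma 2.2]. Applied bar by bar, they give $\|\hat\sigma\|_x\le\sqrt m\,\|\sigma(1)\|_x$.

To reach a logarithmic factor we use the dyadic argument of Rademacher and Menshov for orthogonal series [11]. We stop it at a scale set by the dimension, a device also used by Bourgain [12]. Sampling at geometrically spaced parameters goes back to the Kaczmarz–Menshov summability theorem [13]. The logarithmic profiles in Section 4.4 are modelled on the classical examples showing that the Rademacher–Menshov bound is sharp [11].

Networks of bars with prescribed linear responses were constructed in References [14, 15]. We use a simple funicular linkage in that spirit, with the added requirement that the resulting design be optimal. Proposition 5.1 is a fixed-point form of the classical idea of fully stressed design.

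## 3. A MAXIMAL INEQUALITY FOR THE STRESSES

### 3.1. Properties of $t\mapsto\sigma(t)$

If $(s,\lambda,u)$ solves (1) and $Cv\le g$, then $\lambda^{\mathsf T}C(v-u)\le0$. Hence

$$
s^{\mathsf T}B(v-u)\ge tf^{\mathsf T}(v-u). \tag{3}
$$

Fix a design $x$ that carries the load. For each $t\in[0,1]$ select an equilibrium displacement $u(t)$, with $u(0)=0$, and put

$$
U(t):=\|\sigma(t)\|_x^2,\qquad\varphi(t):=f^{\mathsf T}u(t).
$$

Multiplying the first equation of (1) by $u$ shows that $\varphi(1)=U(1)+g^{\mathsf T}\lambda(1)$.

**Proposition 3.1 (Increments)**

Let $0\le t<t'\le1$ and $d=\sigma(t')-\sigma(t)$. Then $\langle\sigma(t),d\rangle_x\ge0$, and

$$
\|d\|_x^2\le(t'-t)[\varphi(t')-\varphi(t)],\qquad
\|d\|_x^2\le\frac{t'-t}{t'+t}\,[U(t')-U(t)]. \tag{4}
$$

In particular, $\varphi$ and $U$ are non-decreasing, and $\sigma$ is continuous.

*Proof*

Let $\Delta=\varphi(t')-\varphi(t)$. Apply (3) at $t$ with $v=u(t')$, and at $t'$ with $v=u(t)$. This gives

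$$
\langle\sigma(t),d\rangle_x\ge t\Delta,\qquad\langle\sigma(t'),d\rangle_x\le t'\Delta.
$$

Subtraction yields the first inequality in (4). Thus $\Delta\ge0$ and $\langle\sigma(t),d\rangle_x\ge0$. Furthermore,

$$
U(t')-U(t)=\|d\|_x^2+2\langle\sigma(t),d\rangle_x\ge\Big(1+\frac{2t}{t'-t}\Big)\|d\|_x^2,
$$

which is the second inequality. Continuity follows from $\|d\|_x^2\le(t'-t)\varphi(1)$. □

Define the oscillation of bar $i$ by $\omega_i[t,t']:=\max_{t\le z\le t'}|\sigma_i(z)-\sigma_i(t)|$.

**Proposition 3.2 (Oscillations)**

For $0\le t<t'\le1$,

$$
\|\omega[t,t']\|_x^2\le(t'-t)[\varphi(t')-\varphi(t)].
$$

If $t>0$, then also $\|\omega[t,t']\|_x^2\le\frac12\ln(t'/t)\,[U(t')-U(t)]$. In particular,

$$
\|\hat\sigma\|_x^2\le f^{\mathsf T}u(1). \tag{5}
$$

*Proof*

Take a partition $t=t_0<\dots<t_q=t'$, and put $d^k=\sigma(t_k)-\sigma(t_{k-1})$. For any positive numbers $c_k$, the Cauchy–Schwarz inequality gives

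$$
\sum_ix_i\max_k|\sigma_i(t_k)-\sigma_i(t)|^2
\le\sum_ix_i\Big(\sum_k|d_i^k|\Big)^2
\le\Big(\sum_kc_k\Big)\sum_k\frac{\|d^k\|_x^2}{c_k}.
$$

For the first claim take $c_k=t_k-t_{k-1}$. For the second take $c_k=\frac12\ln(t_k/t_{k-1})$, which is at least $(t_k-t_{k-1})/(t_k+t_{k-1})$. In each case (4) bounds the last sum by a telescoping one. The claims follow by continuity as the partition is refined. Since $\sigma(0)=0$ and $\varphi(0)=0$, the first claim on $[0,1]$ is (5). □

**Proposition 3.3 (Finitely many load levels)**

Let $p\ge0$ be an integer, and let $0=t_0<t_1<\dots<t_{2^p}=1$. Then

$$
\big\|\max_k|\sigma(t_k)|\big\|_x\le(p+1)\sqrt{U(1)},
$$

where the maximum is taken bar by bar.

*Proof*

For $l=0,\dots,p$, divide the index interval $[0,2^p]$ into consecutive intervals $[j,k]$ of length $2^l$, and set

$$
S_i^l:=\Big(\sum_{[j,k]}|\sigma_i(t_k)-\sigma_i(t_j)|^2\Big)^{1/2}.
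$$

By (4), $\|S^l\|_x^2\le U(1)$. Every interval $[0,k]$ is a union of such intervals with disjoint interiors, at most one of each length. Therefore $|\sigma_i(t_k)|\le\sum_lS_i^l$, and the triangle inequality finishes the proof. □

### 3.2. The mean-square overshoot

If $U(1)=0$, all stresses vanish throughout the loading. Otherwise we define

$$
\kappa:=\frac{\varphi(1)}{U(1)}=1+\frac{g^{\mathsf T}\lambda(1)}{U(1)}\ge1.
$$

This number is determined by the analysis at full load alone.

**Theorem 3.4**

For every design $x$ that carries the load and has $U(1)>0$,

$$
\|\hat\sigma\|_x\le\big(3+\log_2\min\{r,\ 2+\ln\kappa\}\big)\,\|\sigma(1)\|_x .
$$

*Proof*

We first prove the bound in terms of $r$. Let $V$ be the space of all vectors $z=(B_iu)_{i\in\mathcal I(x)}$, $u\in\mathbb R^n$, such that

$$
\sum_ix_iz_iB_i^{\mathsf T}\in\operatorname{span}\{f\}+\operatorname{range}C^{\mathsf T}.
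$$

It contains every $\sigma(t)$. The map $z\mapsto\sum_ix_iz_iB_i^{\mathsf T}$ is injective on $V$, since the scalar product of its value with $u$ is $\|z\|_x^2$. Thus $\dim V\le r+1$.

Let $\{\psi^j\}$ be a basis of $V$ that is orthonormal for $\langle\cdot,\cdot\rangle_x$, and put $\ell_i=(\sum_j(\psi_i^j)^2)^{1/2}$. Then

$$
|z_i|\le\ell_i\|z\|_x\quad\text{for all }z\in V,\qquad\|\ell\|_x^2\le r+1.
$$

Take $p=\lfloor\log_2r\rfloor+1$, so that $2^p\ge r+1$. As $U$ is continuous and non-decreasing, we can choose $0=t_0<\dots<t_{2^p}=1$ with $U(t_k)=k2^{-p}U(1)$. For $t\in[t_k,t_{k+1}]$, inequality (4) gives

$$
|\sigma_i(t)-\sigma_i(t_k)|\le\ell_i\sqrt{2^{-p}U(1)}.
$$

Together with Proposition 3.3, this yields

$$
\|\hat\sigma\|_x\le(p+2)\sqrt{U(1)}\le(3+\log_2r)\sqrt{U(1)}.
$$

For the bound in terms of $\kappa$, take instead

$$
p=\big\lceil\log_2\big(1+\tfrac12\ln\kappa\big)\big\rceil\le\log_2(2+\ln\kappa).
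$$

Set $t_0=0$, and $t_k=\exp(2(k-2^p))$ for $1\le k\le2^p$. Then $t_1\le1/\kappa$. Use the first estimate of Proposition 3.2 on $[0,t_1]$ and the second on the other intervals. We obtain

$$
\sum_k\|\omega[t_k,t_{k+1}]\|_x^2\le t_1\varphi(1)+U(1)\le2U(1).
$$

Since $\hat\sigma_i\le\max_k|\sigma_i(t_k)|+(\sum_k\omega_i[t_k,t_{k+1}]^2)^{1/2}$, Proposition 3.3 gives $\|\hat\sigma\|_x\le(p+1+\sqrt2)\sqrt{U(1)}$. □

**Corollary 3.5**

If $x$ is feasible in $(\mathcal W)$ and $\theta>0$, the bars with $\hat\sigma_i\ge\theta$ have total volume at most $(3+\log_2r)^2\,w(x)/\theta^2$.

*Proof*

This volume is at most $\|\hat\sigma\|_x^2/\theta^2$, and feasibility implies $U(1)\le w(x)$. □

## 4. OVERSHOOT IN OPTIMAL DESIGNS

### 4.1. Motivation

Section 3 makes no use of optimality, so one might hope that optimal designs behave better. With a single obstacle at least one of them does.

**Proposition 4.1 (One obstacle)**

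If $r=1$ and $(\mathcal W)$ is feasible, then $(\mathcal W)$ has a safe optimal design.

*Proof*

The minimum of $\|s\|_1$ over statically admissible pairs is a lower bound on the weight. Take a basic optimal solution $(s,\lambda)$ of this linear program, and put $x_i=|s_i|$.

If $\lambda>0$, the rows $C$ and $B_i$, $i\in\mathcal I(x)$, are linearly independent. For every $t$ we can then solve $Cu=g$ together with $B_iu=t\operatorname{sign}s_i$, $i\in\mathcal I(x)$. The triple $(ts,t\lambda,u)$ satisfies (1).

If $\lambda=0$, a dual optimal solution $v$ has $Cv\le0$ and $B_iv=\operatorname{sign}s_i$ on $\mathcal I(x)$. Then $(ts,0,tv)$ satisfies (1).

In both cases $|\sigma_i(t)|=t$, and $w(x)$ equals the lower bound. □

With more obstacles, optimality gives no such protection. We shall show that any finite history of positive stresses that ends in the fully stressed state, and satisfies strictly the condition $\langle\sigma(t),\sigma(t')-\sigma(t)\rangle_x\ge0$ of Proposition 3.1, is approximated in some optimal truss.

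### 4.2. A linkage

Fix $\xi>0$. For $i=0,\dots,d$, place a node $T_i$ at $(\xi i,0)$ on a vertical guide. Join it by bar $i$ to a support at $(\xi i,-1)$. The strain $e_i$ of this bar equals the upward displacement of $T_i$.

Given non-zero numbers $b_0,\dots,b_d$, choose positive heights $y_{-1},\dots,y_{d+1}$ whose differences $\nu_i=y_i-y_{i-1}$ satisfy

$$
\nu_{i+1}-\nu_i=b_i,\qquad i=0,\dots,d.
$$

Introduce the nodes $Q_i=\xi(i,y_i)$. The node $Q_{-1}$ is fixed, $Q_{d+1}$ slides on a horizontal guide, and the others are free. Add the chords $Q_{i-1}Q_i$, $0\le i\le d+1$, and the hangers $T_iQ_i$, $0\le i\le d$. We call this set $L$ of bars a *linkage*. It adds $2d+3$ bars and $2d+3$ degrees of freedom.

Let $(X_i,Y_i)$ be the displacement of $Q_i$, so that $X_{-1}=Y_{-1}=Y_{d+1}=0$. The chord strains $e_i'$ and hanger strains $e_i''$ satisfy

$$
Y_i=e_i+\xi y_ie_i'',\qquad X_i-X_{i-1}+\nu_i(Y_i-Y_{i-1})=\xi(1+\nu_i^2)e_i'.
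$$

Hence the strains determine all the displacements. Summation by parts gives

$$
X_{d+1}=\sum_{i=0}^db_ie_i+\xi\Big[\sum_{i=0}^{d+1}(1+\nu_i^2)e_i'+\sum_{i=0}^db_iy_ie_i''\Big]
=:\sum_{i=0}^db_ie_i-\xi\sum_{l\in L}\beta_le_l. \tag{6}
$$

The coefficients $\beta_l$ are non-zero and independent of $\xi$. A constant may be added to all the heights, so several linkages with distinct nodes can be attached to the same $T_0,\dots,T_d$.

### 4.3. Prescribed stress histories

**Proposition 4.2 (Realization)**

Let $\bar x,v^1,\dots,v^N\in\mathbb R^d$ be positive vectors with $w(\bar x)=1$, and let $v^{N+1}=\mathbf 1:=(1,\dots,1)^{\mathsf T}$. Suppose that, for some $\gamma>0$,

$$
\langle v^j,v^k-v^j\rangle_{\bar x}\ge\gamma,\qquad1\le j<k\le N+1. \tag{7}
$$

Then for every $\delta>0$ there is a plane instance of $(\mathcal W)$, with $N+1$ obstacles and positive gaps, that has a unique optimal design $x^*$. This design has the following properties:

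1. $x_i^*=\bar x_i$ for $i=1,\dots,d$, and $1\le w(x^*)\le1+\delta$;
2. $|\sigma_i(1)|=1$ for all $i\in\mathcal I(x^*)$, and $\kappa\le1+(3/\gamma)^{2N}$;
3. there are load factors $0<t_1<\dots<t_N\le\gamma/3$ such that $\sigma_i(t_k)=v_i^k+t_k$ for $i=1,\dots,d$.

*Proof*

Condition (7) with $k=N+1$ gives $\gamma+\|v^j\|_{\bar x}^2\le\langle v^j,\mathbf 1\rangle_{\bar x}\le\|v^j\|_{\bar x}$. Therefore $\|v^j\|_{\bar x}\le1$, $\langle v^j,\mathbf 1\rangle_{\bar x}\le1$ and $\gamma\le1$. Define, for $k=1,\dots,N$,

$$
\eta=\gamma/3,\qquad M=\eta^{-2N},\qquad\alpha_k=\eta^{1-2k},\qquad\tau_k=1-\eta^{2k},\qquad t_k=\alpha_k/M\le\eta.
$$

Also put $\tau_0=0$, $\tau_{N+1}=1$ and $v^0=0$.

*The structure.* Attach $N$ linkages $L_1,\dots,L_N$ to $T_0,\dots,T_d$. For $L_k$ use the coefficients $b_0=\alpha_k$ and $b_i=-\bar x_iv_i^k$, $i\ge1$. The matrix $B$ of the whole structure is square and injective. We may therefore use the strains $e=Bu$ as coordinates.

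Place an obstacle above $T_0$ with gap 1. Place another to the right of the sliding end of each $L_k$, with a gap $g_k$ chosen below. These obstacles act on distinct degrees of freedom, so $CC^{\mathsf T}=I$. By (6), the non-penetration conditions are

$$
e_0\le1,\qquad\alpha_ke_0-(p^k)^{\mathsf T}e\le g_k,\quad k=1,\dots,N. \tag{8}
$$

Here $p_i^k=\bar x_iv_i^k$ for $1\le i\le d$, $p_l^k=\xi\beta_l$ for $l\in L_k$, and the other entries of $p^k$ vanish.

Define $s^*$ by $s_0^*=0$, $s_i^*=\bar x_i$ for $1\le i\le d$, and $s_l^*=\xi\beta_l$ on all the linkages. Let $\iota$ be the unit vector corresponding to bar 0, and take the load $f=B^{\mathsf T}(s^*+M\iota)$. Since $B$ is invertible, the balance of forces in (1) becomes

$$
s=ts^*+\sum_{k=1}^N\lambda_kp^k+\Big(tM-\lambda_0-\sum_{k=1}^N\alpha_k\lambda_k\Big)\iota. \tag{9}
$$

*Optimality.* Every non-zero entry of $p^k$ has the sign of the corresponding entry of $s^*$. By (9), every feasible design thus satisfies

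$$
x_i\ge|s_i|\ge|s_i^*|=:x_i^*\qquad\text{for all }i.
$$

Hence $x^*$ is the unique optimal design, provided that it is feasible. Property 1 holds for small $\xi$.

*The states.* Let $e^0=0$. For $1\le k\le N+1$ let $e_0^k=\tau_k$, and for $i\ne0$ let

$$
e_i^k=\frac{t_ks_i^*+p_i^k}{x_i^*}\quad(k\le N),\qquad e_i^{N+1}=\operatorname{sign}s_i^*.
$$

For $1\le k\le N$ we have $e^k=v^k+t_k\mathbf 1$ on the bars $1,\dots,d$. On the linkages all entries have modulus at most 2.

Set $g_k:=\alpha_k\tau_k-(p^k)^{\mathsf T}e^k$, so that $e^k$ touches obstacle $k$. We claim that, for small $\xi$,

$$
\alpha_j(\tau_k-\tau_j)<(p^j)^{\mathsf T}(e^k-e^j),\qquad1\le j\le N,\quad0\le k\le N+1,\quad k\ne j. \tag{10}
$$

The right-hand side is at least $\langle v^j,v^k-v^j\rangle_{\bar x}-\eta-O(\xi)$. There are two cases.

- If $k>j$, this is at least $2\eta-O(\xi)$, by (7). The left-hand side is at most $\alpha_j(1-\tau_j)=\eta$.
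- If $k<j$, it is at least $-1-\eta-O(\xi)$, because $v^j,v^k\ge0$. The left-hand side is at most $\alpha_j(\tau_{j-1}-\tau_j)=\eta-1/\eta<-2$.

This proves (10). Consequently every $e^k$ satisfies (8), and the case $k=0$ shows that all gaps are positive.

At $t=t_k$, take $\lambda_k=1$ and let the other contact forces vanish. Then (9) gives $s=t_ks^*+p^k$, so $e^k$ is an equilibrium strain for $x^*$. This is property 3.

At $t=1$, take $\lambda_0=M$ and let the other contact forces vanish. Then $s=s^*$, and $e^{N+1}$ is an equilibrium strain. Thus $x^*$ is feasible and fully stressed, and $\kappa=1+M/w(x^*)\le1+M$. This is property 2. □

### 4.4. Sharpness

**Theorem 4.3**

Let $r\ge2$ be an integer and let $0<\rho<1$. There is a plane instance of $(\mathcal W)$, with $r$ obstacles and positive gaps, whose unique optimal design has at least the fraction $\rho$ of its material in bars with

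$$
\hat\sigma_i\ge\frac1{12}\sqrt{\frac{1-\rho}{\rho}}\;\ln r .
$$

For $\theta\ge1$, let $\Phi(r,\theta)$ be the supremum of the fraction of material with $\hat\sigma_i\ge\theta$, over all non-zero optimal designs of instances with $r$ obstacles. Then

$$
\frac{\ln^2r}{\ln^2r+144\,\theta^2}\ \le\ \Phi(r,\theta)\ \le\ \min\Big\{1,\frac{(3+\log_2r)^2}{\theta^2}\Big\}. \tag{11}
$$

*Proof*

Choose $\rho'\in(\rho,1)$ so close to $\rho$ that

$$
c:=\frac1{11}\sqrt{\frac{1-\rho'}{\rho'}}\ \ge\ \frac1{12}\sqrt{\frac{1-\rho}{\rho}}.
$$

Put $N=r-1$ and $d=N+1$. Let $\operatorname{dist}(i,k)$ denote the cyclic distance modulo $N$. For $1\le i,k\le N$ define

$$
q_i^k=\ln\frac r{1+\operatorname{dist}(i,k)}>0,
$$

and set

$$
\bar x_i=\frac{\rho'}N,\qquad v_i^k=cq_i^k,\qquad\bar x_d=1-\rho',\qquad v_d^k=\frac{N+k}{4N}.
$$

Thus a stress peak travels through the first $N$ bars, while the stress in bar $d$ grows slowly. We verify (7).

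The sum $\sum_i(q_i^k)^2$ does not depend on $k$. Each distance occurs at most twice, so

$$
\sum_i(q_i^k)^2\le2\int_0^r\ln^2(r/z)\,dz=4r\le8N.
$$

For $j<k\le N$ we have $|q_i^k-q_i^j|\le\ln(1+(k-j)/l)$, where $l=1+\min\{\operatorname{dist}(i,j),\operatorname{dist}(i,k)\}$. Each value of $l$ occurs at most four times. Since $\int_0^\infty\ln^2(1+1/z)\,dz=\pi^2/3$, it follows that

$$
\sum_iq_i^j(q_i^k-q_i^j)=-\frac12\sum_i(q_i^k-q_i^j)^2\ge-\frac{2\pi^2}3(k-j).
$$

Using $\rho'c^2=(1-\rho')/121$ and $\frac14\le v_d^j\le\frac12$, we obtain

$$
\langle v^j,v^k-v^j\rangle_{\bar x}\ge(1-\rho')\frac{k-j}N\Big(\frac1{16}-\frac{2\pi^2}{363}\Big),\qquad j<k\le N,
$$

$$
\langle v^j,\mathbf 1-v^j\rangle_{\bar x}\ge(1-\rho')\Big(\frac3{16}-\frac8{121}\Big).
$$

Hence (7) holds with $\gamma=(1-\rho')/(125N)$.

Apply Proposition 4.2 with $\delta=\rho'/\rho-1$. The bars $1,\dots,N$ hold at least the fraction $\rho$ of the material, and bar $k$ satisfies $\sigma_k(t_k)\ge c\ln r$. This proves the first assertion.

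The choice $\rho=\ln^2r/(\ln^2r+144\theta^2)$ gives the lower bound in (11). The upper bound follows from Corollary 3.5. □

**Remark 4.4**

Both terms of the minimum in Theorem 3.4 have the right order. For $\rho=\frac12$ the designs above satisfy

$$
\|\hat\sigma\|_{x^*}\ge\frac{\ln r}{17}\,\|\sigma(1)\|_{x^*},\qquad\kappa\le1+(1000r)^{2r},
$$

and hence $\log_2(2+\ln\kappa)=O(\ln r)$. The huge value of $\kappa$ is unavoidable: by Theorem 3.4, it must grow doubly exponentially with the mean-square overshoot. For individual bars, in contrast, taking $r=2$ and $\rho\downarrow0$ already makes the overshoot unbounded.

## 5. SAFE DESIGNS

### 5.1. Placing material at the peaks

The estimates of Section 3 control an average, whereas safety concerns the worst bar. The two are comparable for designs that place enough material where the peaks are highest.

**Proposition 5.1 (Balanced reinforcement)**

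Let $\underline x\ne0$ carry the load, and let $H>0$. There is a design $x\ge\underline x$, with $\mathcal I(x)=\mathcal I(\underline x)$ and $w(x)=w(\underline x)+H$, whose peak stresses satisfy

$$
H\max_i\hat\sigma_i^2\le\|\hat\sigma\|_x^2 .
$$

*Proof*

Consider two designs $x,x'$ with support $\mathcal I(\underline x)$, under the same load $tf$. Apply (3) to each of them, with $v$ the displacement of the other, and add. We find

$$
\sum_i(x_i\sigma_i-x_i'\sigma_i')(\sigma_i-\sigma_i')\le0. \tag{12}
$$

Write $x_i\sigma_i-x_i'\sigma_i'=x_i(\sigma_i-\sigma_i')+(x_i-x_i')\sigma_i'$. The Cauchy–Schwarz inequality then gives

$$
\|\sigma(t)-\sigma'(t)\|_x^2\le\sum_i\frac{(x_i-x_i')^2}{x_i}(\hat\sigma_i')^2,\qquad0\le t\le1.
$$

Thus the peak stresses depend continuously on the design as long as the support is fixed.

Let $S$ be the simplex of vectors $h\ge0$ supported in $\mathcal I(\underline x)$ with $w(h)=H$. Write $\hat\sigma(h)$ for the peak stresses of $\underline x+h$. The map that sends $h$ to the Euclidean projection of $h+\hat\sigma(h)$ onto $S$ is continuous, so it has a fixed point $h$ by Brouwer's theorem.

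At this point $\hat\sigma(h)^{\mathsf T}(h'-h)\le0$ for all $h'\in S$. Hence $h$ is supported on the bars where $\hat\sigma(h)$ is largest. For $x=\underline x+h$ we obtain

$$
H\max_i\hat\sigma_i^2=\sum_ih_i\hat\sigma_i^2\le\|\hat\sigma\|_x^2.\qquad\square
$$

### 5.2. The weight of a safe design

**Theorem 5.2**

Suppose that a statically admissible pair exists, and let

$$
W:=\min\big\{\|s\|_1+g^{\mathsf T}\lambda\ \big|\ B^{\mathsf T}s+C^{\mathsf T}\lambda=f,\ \lambda\ge0\big\}. \tag{13}
$$

Then there is a safe design of weight $W$.

*Proof*

Let $(s^0,\lambda^0)$ solve (13), and let $\delta>0$. Apply Proposition 5.1 with $\underline x=\delta\mathbf 1$ and $H=W+\delta$. Call the resulting design $x^\delta$, and let $\theta$ be its largest peak stress. All bars are present in $x^\delta$, so (5) gives

$$
H\theta^2\le f^{\mathsf T}u(1)=(s^0)^{\mathsf T}Bu(1)+(\lambda^0)^{\mathsf T}Cu(1)\le\theta\|s^0\|_1+g^{\mathsf T}\lambda^0\le\max\{\theta,1\}\,W.
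$$

Since $H>W$, this forces $\theta\le1$. Thus $x^\delta$ is safe, and its weight is $W+(m+1)\delta$.

Along some sequence $\delta\downarrow0$ we have $x^\delta\to x$ with $w(x)=W$. Fix $t\in[0,1]$, and let $(s^\delta,\lambda^\delta,u^\delta)$ solve (1) for $x^\delta$. The strains $Bu^\delta$ lie in $[-1,1]^m$. Pass to a subsequence along which they converge to some $e$, and along which the set $J=\{j\mid(Cu^\delta)_j=g_j\}$ is constant. Then $s^\delta$ and $\lambda^\delta=C(tf-B^{\mathsf T}s^\delta)$ converge as well, say to $s$ and $\lambda$.

The image under $B$ of the polyhedron $\{u\mid Cu\le g,\ (Cu)_J=g_J\}$ is closed. Therefore $e=Bu$ for some $u$ in this polyhedron. As $\lambda$ vanishes outside $J$, the triple $(s,\lambda,u)$ solves (1) for $x$, and all its strains lie in $[-1,1]$. Since $t$ was arbitrary, $x$ is safe. □

The program (13) supplies the weight of the safe design, but not its bar volumes. In Section 1.3, for instance, the forces of the unsafe design $x^*$ solve (13).

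**Corollary 5.3**

(i) If $x$ is feasible in $(\mathcal W)$, with contact forces $\lambda$ at full load, there is a safe design of weight at most $w(x)+g^{\mathsf T}\lambda$. There are instances with two obstacles, and with $x$ optimal, in which no safe design is lighter.

(ii) If $x$ is feasible when the obstacles are removed, there is a design of weight at most $w(x)$ that is safe in their presence.

*Proof*

In both cases the equilibrium forces of $x$ are statically admissible and satisfy $\|s\|_1\le w(x)$. In case (ii) we have $\lambda=0$. Apply Theorem 5.2. Sharpness in (i) is inequality (2). □

In the original units, the extra weight in (i) is $Eg^{\mathsf T}\lambda/\bar\sigma^2$.

### 5.3. Redistribution at constant weight

By Section 1.3, safety may be out of reach if no weight can be added. The unbounded overshoot of Theorem 4.3 can nevertheless be reduced to a logarithmic one.

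**Theorem 5.4**

For every design $x^*\ne0$ that is feasible in $(\mathcal W)$, there is a design $x$ with the same bars and the same weight such that

$$
\max_i\hat\sigma_i\le\sqrt8\,(3+\log_2r).
$$

*Proof*

Put $w=w(x^*)$, and apply Proposition 5.1 with $\underline x=x^*/2$ and $H=w/2$. Let $\sigma$ and $\sigma^*$ be the stresses of $x$ and $x^*$ at full load. Write $U=\|\sigma\|_x^2$ and $U^*=\|\sigma^*\|_{x^*}^2$.

Since $|\sigma_i^*|\le1$ and $x^*\le2x$, inequality (12) yields

$$
U+U^*\le\langle\sigma,\sigma^*\rangle_x+\langle\sigma,\sigma^*\rangle_{x^*}\le\sqrt{Uw}+\sqrt{2UU^*}\le\sqrt{Uw}+\tfrac12U+U^*.
$$

Hence $U\le4w$. Proposition 5.1 and Theorem 3.4 now give

$$
\tfrac12w\max_i\hat\sigma_i^2\le4w(3+\log_2r)^2.\qquad\square
$$

**Remark 5.5**

The relaxation of Reference [1] accepts primal and dual feasible states whose duality gap is at most $\varepsilon$. If $(s,\lambda,u)$ solves (1) at $t=1$, then $(ts,t\lambda,tu)$ is primal and dual feasible for the load $tf$. Its duality gap is

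$$
t^2U(1)+t\,g^{\mathsf T}\lambda-t^2f^{\mathsf T}u=t(1-t)\,g^{\mathsf T}\lambda.
$$

Apart from the lower bound that the relaxation places on the volumes, intermediate load cases therefore cannot exclude an unsafe feasible design of $(\mathcal W)$ as long as $\varepsilon\ge g^{\mathsf T}\lambda/4$.

## 6. CONCLUSIONS AND FURTHER RESEARCH

A minimum weight truss in contact may be overstressed on the way to its design load. For one load case, non-negative gaps and equal stress bounds, we determined the worst-case extent of this overshoot up to absolute constants. We also gave a sharp bound on the weight needed to prevent it.

Three questions remain. First, we have not shown that the logarithm in Theorem 5.4 is necessary. Theorem 4.3 concerns the optimal design itself, and a suitable redistribution might achieve an absolute constant. Second, the safe design of Theorem 5.2 comes from Brouwer's theorem, and we do not know whether it can be computed in polynomial time. Third, Theorem 3.4 does not involve the stress bounds, but the weight estimates use their equality, and their sharp form for bar-dependent bounds is not settled here.
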